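# On the Cost of Preserving Kernel Distance in a Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features (RFF) depend on a point only through a linear sketch, so they can be maintained while the coordinates of the point are being incremented. For the Laplacian kernel on inputs of resolution $\rho$, however, they need $\Omega(1/\rho)$ dimensions to preserve the kernel distance with relative error. Cheng, Jiang, Wei and Wei (ICLR'23) proved this and designed a map of polylogarithmic dimension, but their map must see each coordinate in one piece. We ask whether a feature map can have both advantages, and show that it cannot.

If a point of $\mathbb R^d$ is the sum of two shares held by different parties, then computing a Euclidean feature vector that has distortion $\kappa$ with high probability takes $\Omega(\min\{d,1/\rho\}/\kappa^4)$ bits of communication. This holds for any output dimension and any number of rounds, and it is tight up to logarithmic factors. Merely estimating the same distances takes polylogarithmically many bits. For constant distortion, we also show that the dependence on the failure probability $\delta$ is $2^{\tilde\Theta(1/\delta)}$. Finally, for every monotone product kernel in high dimension, we show that RFF with its largest frequencies clipped is essentially optimal among all streaming algorithms.

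## 1 Introduction

We study how much memory is needed to compute the feature vector of a point that arrives as a stream of increments. A shift-invariant kernel $K$ with $K(0)=1$ and feature mapping $\varphi$ defines the *kernel distance*
$$\operatorname{dist}_\varphi(x,y)=\|\varphi(x)-\varphi(y)\|=\sqrt{2-2K(x-y)}.$$
An explicit, data-oblivious map that preserves this distance with relative error lets one run Euclidean algorithms for clustering or search on kernelized data.

The standard candidate is the RFF map of Rahimi and Recht (2007), which takes sines and cosines of random projections $\langle\omega_j,x\rangle$. It achieves relative error in low dimension for Gaussian kernels (Chen and Phillips, 2017). Cheng et al. (2023) extended this to analytic kernels. They also showed that for the Laplacian kernel $K(x)=e^{-\|x\|_1}$, RFF needs $\Omega(1/\rho)$ dimensions on inputs of resolution $\rho$. To get around this, they first send each coordinate through a nonlinear embedding of $\ell_1$ into squared $\ell_2$, which makes the dimension polylogarithmic.

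This repair gives something up. The projections $\langle\omega_j,x\rangle$ are linear in $x$, so they can be updated when a count is incremented, and added when two servers each hold part of a histogram. A nonlinear function of each coordinate allows neither. This suggests a question that, to our knowledge, has not been considered.

> *Can a relative-error feature map for the Laplacian kernel be computed from a small summary of a point that arrives in pieces?*

There is good reason to expect so. For this kernel the $\omega_j$ are Cauchy vectors, and $O(\varepsilon^{-2}\log(1/\delta))$ Cauchy projections determine $\|x-y\|_1$, and hence the kernel distance, up to a factor $1\pm\varepsilon$ (Indyk, 2006). So RFF already collects enough information, and it might seem that only the sines and cosines need replacing.

### 1.1 Our Contributions

We work in a two-party model (Definition 2.1). Alice and Bob hold shares $a,b\in\rho\mathbb Z^d\cap[0,\Delta]^d$ of the point $a+b$. A *feature protocol* of cost $s$ exchanges at most $s$ bits and outputs a vector in a Hilbert space. It has distortion $\kappa$ and failure probability $\delta$ if it preserves each kernel distance within a factor $\kappa$ with probability at least $1-\delta$.

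A $P$-pass streaming algorithm with $S$ bits of memory gives a protocol of cost at most $2PS$. Our lower bounds therefore apply to streams in which each coordinate receives just two nonnegative increments.

Throughout, $c$ and $C$ denote small and large absolute constants, and $g(\delta):=\delta\sqrt{\ln(e/\delta)}$.

**Lower Bounds.** The answer to the question is no. In high dimension, the $1/\rho$ barrier for RFF holds for every algorithm.

**Theorem 1.1 (Lower bound).** *Let $K$ be the Laplacian kernel, $\rho\le1$, $\kappa\ge1$ and $\Delta/\rho\ge C\kappa^4$. Every feature protocol with distortion $\kappa$ and failure probability $\delta$ has cost*
$$\Omega\Big(\kappa^{-4}\min\big\{d,\ 1/\rho,\ 2^{c/(\kappa^2g(\delta))}\big\}\Big).$$

The third term can be dropped once $\delta\le c(\kappa^2\log(2/\rho))^{-2}$. Thus estimating the Laplacian kernel distance is exponentially cheaper than realizing it by vectors.

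**Upper Bounds.** Linear sketches match this tradeoff.

**Theorem 1.2 (Upper bound).** *For the Laplacian kernel, $\rho\le 1$ and $\kappa\ge1.01$, there is a feature protocol with distortion $\kappa$ and failure probability $\delta$ whose only message is a linear sketch with*
$$O\big(\lceil\kappa^{-4}\min\{d,1/\rho\}\rceil\log(2/\delta)\big)$$
*entries, each of $O(\log(d(1+\Delta)/\rho))$ bits.*

The third term in Theorem 1.1 is also needed. Li, Woodruff and Yasuda (2021, Corollary 1.2) give a random linear map with $\exp(\tilde O(1/(\varepsilon\delta)))$ rows that preserves the $\ell_1$ norm of any fixed vector within $1\pm\varepsilon$ with probability $1-\delta$. Bob can apply $\varphi$ to this sketch. So for any fixed $\kappa\geq1.01$, the optimal cost is $\min\{d,1/\rho,2^{\tilde\Theta(1/\delta)}\}$ up to logarithmic factors.

**Streaming Embeddings of $\ell_1$.** Charikar and Sahai (2002) showed that a linear map from $\ell_1^d$ to $\ell_1$ needs $\Omega(d/\alpha^2)$ rows to have distortion $\alpha$ on a certain set of $O(d)$ points. We obtain the same tradeoff for all protocols, and for a more general target.

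**Corollary 1.3.** *Let $M\ge C\alpha^2$. Suppose a protocol on shares in $\{0,\dots,M\}^d$ embeds the $\ell_1$ distance between their sums into $\ell_1$, or into squared Hilbert distance, with distortion $\alpha$ and failure probability $\delta$. Then its cost is $\Omega(\alpha^{-2}\min\{d,2^{c/(\alpha g(\delta))}\})$.*

**Going beyond Laplacian Kernels.** A *monotone product kernel* is $K(x)=\prod_ik(x_i)$, where $k:\mathbb R\to[0,1]$ is continuous, positive definite, nonconstant and nonincreasing on $[0,\infty)$, with $k(0)=1$. Gaussian, Cauchy and Laplacian kernels are examples. Draw $\omega$ from the spectral distribution of $k$ and put
$$\psi(n):=1-k(n\rho),\qquad Y:=\frac{1-\cos\rho\omega}{\psi(1)},\qquad R_\eta:=\min\{R\geq 0:\mathbb E[Y\mathbf 1_{Y>R}]\le\eta\}.$$
Here $\mathbb EY=1$, and $\operatorname{Var}Y$ is the parameter $s_K(\rho)$ that Cheng et al. use in their lower bound for RFF. The related quantile $R_\eta$ turns out to govern all protocols.

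**Theorem 1.4 (Clipped RFF is essentially optimal).** *Let $K$ be a monotone product kernel and $0<\varepsilon<c$. Consider distortion $1+\varepsilon$ and failure probability $\delta$.*

*(a) For all $d$ and $\Delta$, RFF with clipped frequencies achieves this with $D=O(\varepsilon^{-2}R_{c\varepsilon}\log(2/\delta))$ features, at cost $O(D\log(2/(\varepsilon\psi(1))))$.*

*(b) If $d\ge1/\psi(1)$, $\Delta/\rho\ge C\varepsilon^{-4}\psi(1)^{-1/2}$ and $\delta\le c\big(\varepsilon/\log(2/\psi(1))\big)^3$, then every feature protocol has cost $\Omega(\varepsilon^4R_{120\varepsilon})$.*

The two bounds differ by powers of $\varepsilon$, logarithmic factors, and a constant factor in the index of $R$. Some assumption like the product structure is necessary. For $e^{-\|x\|_2}$, RFF still needs $\Omega(1/\rho)$ dimensions, whereas a Johnson–Lindenstrauss sketch followed by $\varphi$ succeeds.

**Techniques.** Let the $i$-th coordinate be $x_i+\rho(u_i+v_i)/2$, where Alice knows the sign $u_i$ and Bob knows $v_i$. For a non-smooth kernel, the images of the three possible values are far from collinear. The feature vector then has a large component $\sum_if_iu_iv_i$, spread over many coordinates, and computing it is a problem of Gap-Hamming type.

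Two obstacles remain. First, a map with large distortion may be straight at any given scale, so we locate its bending by a telescoping identity for its Fourier spectrum. Second, failure events may concentrate the vectors $f_i$ on a few coordinates. A stopping-time argument shows that this requires about $1/g(\delta)$ dyadic scales.

### 1.2 Related Work

Recent work proves relative-error bounds for RFF on manifolds, for Gaussian kernels (Dutta and Dutta, 2026) and Gaussian scale mixtures (arXiv:2612.50511). Mahabadi, Silwal and Wagner (2026) speed up the evaluation of RFF. These results analyze particular feature maps, whereas we bound the memory of all of them.

The closest lower bounds concern linear maps into $\ell_1$ (Charikar and Sahai, 2002; Wang and Woodruff, 2019; Li et al., 2021); see Appendix D. Andoni, Krauthgamer and Razenshteyn (2015) proved that norms with small sketches admit good embeddings. Corollary 1.3 shows that a sketch and an embedding can both exist while no such embedding is computable from a small sketch.

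The scalar content of our Lemma 4.2 is known from work on Gap-Hamming (Chakrabarti and Regev, 2012), in particular from the level-one bound of Girish, Sinha, Tal and Wu (2023). Our proof of that lemma is a second-order version of the information-theoretic argument of Hadar, Liu, Polyanskiy and Shayevitz (2019). Averaging an embedding over translations goes back to Aharoni, Maurey and Mityagin (1985).

## 2 Preliminaries

**Definition 2.1.** In a *feature protocol* of cost $s\ge1$, Alice and Bob receive $a,b\in\rho\mathbb Z^d\cap[0,\Delta]^d$. Using public coins, they exchange at most $s$ bits in any number of rounds. Bob then outputs a vector $F(a,b)$ in a Hilbert space. The protocol has *distortion* $\kappa$ and *failure probability* $\delta$ if, whenever $x=a+b$ differs from $y=a'+b'$,
$$\Pr\big[\operatorname{dist}_\varphi(x,y)\le\|F(a,b)-F(a',b')\|\le\kappa\operatorname{dist}_\varphi(x,y)\big]\ge1-\delta .$$
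The two runs use the same coins, and the coins are not counted in the cost.

We do not require two different splittings of the same point to give the same output.

All kernels below are monotone product kernels. Thus $\psi(n)=\mathbb E[1-\cos n\rho\omega]$ lies in $[0,1]$ and is nondecreasing in $|n|$. For integers $j,n$ and $z\in\mathbb Z^d$,
$$\psi(jn)\le j^2\psi(n),\qquad 1-e^{-\sum_i\psi(z_i)}\le1-K(\rho z)\le\sum_i\psi(z_i).\tag{1}$$
Write $\bar\psi(n):=\psi(n)/\psi(1)$. For $n\geq1$ we have $1\le\bar\psi(n)\le n^2$, and $\bar\psi(n)\le n$ for the Laplacian kernel. The function $g$ is increasing and concave on $[0,1]$, with $g(0)=0$. We write $\log$ for $\log_2$.

**Fact 2.2 (Schoenberg, 1938).** For every Hilbert space and $L>0$, there is a map $\Gamma$ into the unit sphere of a Hilbert space with $\langle\Gamma(h),\Gamma(h')\rangle=e^{-\|h-h'\|^2/(2L)}$.

**Fact 2.3 (Khintchine's inequality).** Let $Z=\sum_i\sigma_ih_i$, with independent uniform signs $\sigma_i$ and vectors $h_i$ in a Hilbert space. Then $\|Z\|_{L^q}\le\sqrt q\,\|Z\|_{L^2}$ for $q\ge2$. If $\mathcal E$ is an event of probability $\beta$, Hölder's inequality with $q=2\ln(e/\beta)$ gives
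$$\mathbb E[\mathbf 1_{\mathcal E}\|Z\|]\le3g(\beta)\|Z\|_{L^2}.\tag{2}$$

## 3 Upper Bounds

### 3.1 Proof of Theorem 1.4(a): Clipped RFF

We take $R=R_\varepsilon$ and prove relative error $O(\varepsilon)$. Rescaling $\varepsilon$ and the output then gives the claim.

Let $\theta\in[-\pi,\pi]$ be $\rho\omega$ reduced modulo $2\pi$, chosen to be symmetric. Since $\mathbb EY=1$, we have $1-\varepsilon\le R\le2/\psi(1)$. Define $\theta^*\in(0,\pi]$ by $1-\cos\theta^*=R\psi(1)$. The *clipped frequency* is $\theta':=\theta\,\mathbf 1_{|\theta|\le\theta^*}$.

Draw vectors $\theta^{(1)},\dots,\theta^{(D)}$ whose entries are independent copies of $\theta'$, and map
$$x\mapsto D^{-1/2}\big(\cos\langle\theta^{(j)},x/\rho\rangle,\ \sin\langle\theta^{(j)},x/\rho\rangle\big)_{j\le D}.$$
We repeatedly use $2t^2/\pi^2\le1-\cos t\le t^2/2$ for $|t|\le\pi$.

**Bias.** For $1\le n\le n_0:=\lfloor\pi/\theta^*\rfloor$, the frequencies with $|\theta|\le\theta^*$ alone give $\psi(n)\ge\frac4{\pi^2}(1-\varepsilon)n^2\psi(1)$. Also $n_0^2\psi(1)\ge1/(2R)$. By monotonicity,
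$$\psi(n)\ge c\min\{n^2\psi(1),1/R\}\quad\text{for all }n.\tag{3}$$
Since $\Pr[Y>R]\le\varepsilon/R$, clipping decreases $\psi(n)$ by
$$\mathbb E[(1-\cos n\theta)\mathbf 1_{Y>R}]\le\min\{\varepsilon n^2\psi(1),2\varepsilon/R\}\le C\varepsilon\psi(n).$$
Fix $z\in\mathbb Z^d\setminus\{0\}$, and put $m:=1-K(\rho z)$ and $X:=1-\cos\langle\theta^{(1)},z\rangle$. The function $t\mapsto1-\prod_i(1-t\psi(z_i))$ is concave on $[0,1]$, so $(1-C\varepsilon)m\le\mathbb EX\le m$.

**Concentration.** By (1) and (3), $m\ge c\min\{\psi(1)\|z\|_2^2,1/R\}$. We claim that
$$\mathbb EX^j\le j!\,(CR)^{j-1}m^j\qquad(j\ge2).$$
If $m\ge c/R$, this follows from $0\le X\le2$. Otherwise $m\ge c\psi(1)\|z\|_2^2$. Conditioning on the magnitudes $|\theta_i^{(1)}|$ and applying Fact 2.3,
$$\mathbb EX^j\le j^j\,\mathbb E\Big(\sum_i(\theta^{(1)}_iz_i)^2\Big)^j\le j^j\big((\theta^{*})^2\|z\|_2^2\big)^{j-1}\cdot\tfrac{\pi^2}2\psi(1)\|z\|_2^2 .$$
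The claim follows because $(\theta^{*})^2\le\frac{\pi^2}2R\psi(1)$.

By Bernstein's inequality, the average of $D$ copies of $X$ is within $\varepsilon m$ of $\mathbb EX$, except with probability $2e^{-cD\varepsilon^2/R}$. For two points with difference $\rho z$, the squared feature distance is twice this average and the squared kernel distance is $2m$.

**Cost.** Alice sends her $D$ phases modulo $2\pi$ with accuracy $\varepsilon\sqrt{\psi(1)}$, and Bob adds his own. Distinct points have kernel distance at least $\sqrt{2\psi(1)}$, so rounding adds relative error $O(\varepsilon)$. ∎

### 3.2 Proof of Theorem 1.2: Trading Distortion for Space

Let $T:=\min\{d,\lceil1/\rho\rceil\}$. If $\kappa$ is below a large constant, Alice either sends $a$ or uses Section 3.1, where $R\le4/\rho$.

For larger $\kappa$ we use CountSketch (Charikar, Chen and Farach-Colton, 2002). The map $S:\mathbb R^d\to\mathbb R^B$ gives the coordinates independent random signs and adds them into independent random buckets. Always $\|Sz\|_1\le\|z\|_1$.

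Fix $z\in\rho\mathbb Z^d\setminus\{0\}$, and let $z'$ be its restriction to its $T$ coordinates of largest magnitude. Then $\|z'\|_1\ge\min\{\|z\|_1,1\}$. Each of these coordinates shares its bucket with more than $4T/B$ of the others with probability at most $1/4$. So with probability at least $1/2$, half of $\|z'\|_1$ lies in buckets containing at most $1+4T/B$ of them. Writing $z^{(j)}$ for the part of $z$ in bucket $j$, we then have
$$Q:=\sum_j\|z^{(j)}\|_2\ge\frac{\|z'\|_1}{2\sqrt{1+4T/B}}.$$
Over the signs, $\mathbb E\|Sz\|_1\ge Q/\sqrt3$ and $\mathbb E\|Sz\|_1^2\le Q^2$. By Paley–Zygmund, $\|Sz\|_1\ge cQ$ with constant probability.

Let $A$ stack $\lceil C\log(2/\delta)\rceil$ independent copies of $S$, each divided by the number of copies. By a Chernoff bound, with probability $1-\delta$,
$$\frac{c\min\{\|z\|_1,1\}}{\sqrt{1+T/B}}\le\|Az\|_1\le\|z\|_1 .$$
Alice sends $Aa$. Bob outputs a suitable multiple of the Laplacian feature vector of $Aa+Ab$. The distortion is $O((1+T/B)^{1/4})$, so $B=\lceil CT/\kappa^4\rceil$ suffices. ∎

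## 4 Lower Bounds

Fix a monotone product kernel and a protocol $F$ with cost $s$, distortion $\kappa$ and failure probability $\delta$. Put $\alpha:=\kappa^2$ and $M:=\lfloor\Delta/\rho\rfloor$. Fix an integer $1\le T\le\min\{d,1/\psi(1)\}$, and set all coordinates after the first $T$ to zero.

**The Spectrum of a Protocol.** Let $\tau:\mathbb Z_{2M}\to\{0,\dots,M\}$ be the distance to $0$ on the cycle, applied to vectors coordinatewise. Take $\Gamma$ from Fact 2.2 with $L:=T\psi(1)\le1$, and define
$$\Phi(x):=\Gamma\big(F(\rho\tau(x),0)\big),\qquad x\in\mathbb Z_{2M}^T.$$

Fix $x$ and $z\in\mathbb Z^T$, and let $V$ be the fraction of coordinates with $|z_i|=1$. With probability at least $1-\delta$,
$$V-V^2\le1-\langle\Phi(x),\Phi(x+z)\rangle\le\frac\alpha T\sum_i\bar\psi(z_i).\tag{4}$$
To see this, put $U:=\big(1-K(\rho\tau(x+z)-\rho\tau(x))\big)/L$. When the protocol succeeds on this pair, or the two points coincide, the middle term lies between $1-e^{-U}$ and $\alpha U$. The map $\tau$ is 1-Lipschitz and takes unit steps to unit steps. So (1) gives $U\le\frac1T\sum_i\bar\psi(z_i)$ and $U\ge(1-e^{-LV})/L\ge1-e^{-V}$. Applying $1-e^{-t}\geq t-t^2/2$ twice yields (4). Note that the middle term of (4) always lies in $[0,1]$.

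Expand $\Phi(x)=\sum_\xi\hat\Phi(\xi)e^{\mathrm i\langle\xi,x\rangle}$ in characters of $\mathbb Z_{2M}^T$. Draw a random frequency $\xi$ with probability $\mathbb E\|\hat\Phi(\xi)\|^2$, where the expectation is over the coins. By Parseval this is a probability distribution, and for uniform $x$,
$$\mathbb E\langle\Phi(x),\Phi(x+z)\rangle=\mathbb E\cos\langle\xi,z\rangle.\tag{5}$$
Define the random variables
$$q_n:=\sum_i(1-\cos n\xi_i),\qquad r_n:=\sum_i(1-\cos n\xi_i)^2,\qquad\bar q_n:=q_n/n^2.$$
The double-angle formula gives
$$\bar q_n-\bar q_{2n}=\frac{r_n}{2n^2}\ge0.\tag{6}$$

**Intuition for $q_n$ and $r_n$.** The quantity $\bar q_n$ is the squared speed of the frequency $\xi$ measured with steps of length $n$, and $r_n$ measures its bending at that scale. The distortion guarantee forces the speed to drop as $n$ grows, so by (6) there is bending at some scale. We will show that bending costs communication. The first lemma extracts what we need from the distortion guarantee.

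**Lemma 4.1.** *For every $\lambda>0$ and integer $n\ge1$,*
$$\mathbb E[1-e^{-\lambda q_n}]\le\alpha\lambda\bar\psi(n)+\delta,\qquad\mathbb E[1-e^{-\lambda q_1}]\ge\lambda-2\lambda^2-\lambda/T-\delta .$$

*Proof.* See Appendix A. ∎

In the next two lemmas, $u,v\in\{\pm1\}^t$ are independent and uniform, and $w_i:=(u_i,v_i)$.

**Lemma 4.2.** *Let $\Pi$ be the transcript of a deterministic protocol that exchanges at most $s$ bits on inputs $u,v$. Let $h_1,\dots,h_t$ be vectors of norm at most $1$ in a Hilbert space, and let $Z=\sum_ih_iu_iv_i$. Then $\mathbb E\big\|\mathbb E[Z\mid\Pi,v]\big\|^2\le2s$.*

*Proof.* See Appendix B. ∎

**Lemma 4.3.** *Let $\Psi$ be a random map from $(\{\pm1\}^2)^t$ to the unit ball of a Hilbert space, and let $\ell>0$. Suppose that $\Pr[\|\Psi(w)-\Psi(w')\|>\ell\sqrt j]\le\delta$ for every $j$ and all fixed $w,w'$ differing in at most $j$ positions. Then the coefficients $f_i:=\mathbb E_w[\Psi(w)u_iv_i]$ satisfy*
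$$\mathbb E\sum_{i:\|f_i\|>2\ell}\|f_i\|^2\le Cg(\delta)\big(1+\ell^2t\log(2t)\big).$$

*Proof.* See Appendix C. ∎

Together they give our main inequality.

**Lemma 4.4.** *For every integer $n\ge1$ and $0<p\le1/4$,*
$$\mathbb E\big[p\,r_ne^{-2pq_n}\big]\le C\sqrt{\alpha\bar\psi(n)\Big(\frac sT+\frac{pn}M\Big)}+Cg(\delta)\big(1+\alpha\bar\psi(n)\,p\log(2T)\big).$$

*Proof.* Choose $x\in\mathbb Z_{2M}^T$ uniformly, and let $I$ contain each coordinate independently with probability $p$. For $u,v\in\{\pm1\}^I$, put $z_i:=n(u_i+v_i)/2$ on $I$ and $z_i:=0$ elsewhere. Let
$$\Psi(u,v):=\Phi(x+z),\qquad f_i:=\mathbb E_{u,v}[\Psi u_iv_i].$$
We bound $\mathbb E\sum_{i\in I}\|f_i\|^2$ from below and then from above.

*Lower bound.* As a function of $x$, the coefficient $f_i$ is obtained from $\Phi$ by the Fourier multiplier $-\sin^2(n\xi_i/2)\prod_{j\in I\setminus\{i\}}\cos^2(n\xi_j/2)$. Parseval and averaging over $I$ give
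$$\mathbb E\sum_{i\in I}\|f_i\|^2=\mathbb E\sum_ip\sin^4\tfrac{n\xi_i}2\prod_{j\ne i}\Big(1-p+p\cos^4\tfrac{n\xi_j}2\Big)\ge\tfrac14\mathbb E\big[p\,r_ne^{-2pq_n}\big].\tag{7}$$
Here we used that the $j$-th factor is at least $1-p(1-\cos n\xi_j)\ge e^{-2p(1-\cos n\xi_j)}$.

*Large coefficients.* Put $\ell^2:=8\alpha\bar\psi(n)/T$. Changing $w_i$ moves $z_i$ by at most $2n$, and $\bar\psi(2n)\le4\bar\psi(n)$. So for fixed $x$ and $I$, inequality (4) shows that $\Psi$ satisfies the hypothesis of Lemma 4.3. Since $\mathbb E|I|=pT$, the indices with $\|f_i\|>2\ell$ contribute at most the second term of the claimed bound.

*A protocol for $\Psi$.* Call $i\in I$ *folded* if $x_i$ is at distance less than $n$ from $0$ or $M$. The expected number of folded indices is at most $2pTn/M$. If $i\in I$ is not folded, then $\tau(x_i+z_i)=\tau(x_i)+\sigma_iz_i$ for a sign $\sigma_i$ determined by $x_i$. This value is the sum of the two shares
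$$n\frac{1+\sigma_iu_i}2\qquad\text{and}\qquad\tau(x_i)-n+n\frac{1+\sigma_iv_i}2,$$
both in $\{0,\dots,M\}$. For each folded index, Alice sends $u_i$ to Bob. On folded indices and outside $I$, Bob takes the whole value as his share.

After scaling by $\rho$, the parties hold shares $a,b$ of $\rho\tau(x+z)$. They run $F$, and Bob outputs $\Psi':=\Gamma(F(a,b))$. The total cost $s'$ depends only on $x$ and $I$, and $\mathbb Es'\le s+2pTn/M$.

Compare $F(a,b)$ and $F(a+b,0)$ with the output on a neighboring grid point. With probability $1-2\delta$, both are within $\sqrt{2\alpha\psi(1)}$ of it. Since $\|\Gamma(h)-\Gamma(h')\|^2\le\min\{\|h-h'\|^2/L,2\}$,
$$\mathbb E\|\Psi-\Psi'\|^2\le\min\{\ell^2,2\}+4\delta\le2\ell+4\delta.\tag{8}$$

*Small coefficients.* Fix $x$, $I$ and the coins. Let $Z:=\sum f_iu_iv_i$ and $W:=\sum\|f_i\|^2$, both sums running over the indices with $\|f_i\|\le2\ell$. The unit vector $\Psi'$ is determined by the transcript and $v$. Hence Lemma 4.2 gives
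$$W=\mathbb E_{u,v}\langle\Psi',Z\rangle+\mathbb E_{u,v}\langle\Psi-\Psi',Z\rangle\le2\ell\sqrt{2s'}+\tfrac12\mathbb E_{u,v}\|\Psi-\Psi'\|^2+\tfrac12W .$$
By (8), Jensen's inequality and $s\ge1$, we get $\mathbb EW\le C\ell\sqrt{s+pTn/M}+4\delta$. Adding the large coefficients and using (7) proves the lemma. ∎

### 4.1 Proof of Theorem 1.1: The Laplacian Kernel

Let $T:=\lfloor\min\{d,1/\rho,2^{c_0/(\alpha g(\delta))}\}\rfloor$ for a small constant $c_0$. This is allowed because $\psi(1)\le\rho$. Since $s\geq1$, we may assume $T\ge25$. Then $\alpha g(\delta)\log(2T)\le2c_0$.

Let $N$ be the power of two in $[2400\alpha,4800\alpha)$. In this proof, $n$ and $j$ range over powers of two.

**The speed drops.** Lemma 4.1 with $\lambda=1/8$ gives $\mathbb E[1-e^{-q_1/8}]\ge1/12$. Hence $\Pr[q_1\ge1/3]\ge1/24$. With $\lambda=6/N^2$ and $\bar\psi(n)\le n$, the same lemma gives
$$\sum_{n\le N}\Pr[q_n>N^2/6]\le\sum_{n\le N}2\Big(\frac{6\alpha n}{N^2}+\delta\Big)\le\frac{24\alpha}N+2\delta\log(2N)\le\frac1{48}.$$
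So with probability at least $1/48$, we have $q_1\ge1/3$ and $q_n\le N^2/6$ for all $n\le N$. Fix such a frequency $\xi$.

**Locating the bending.** Let $n^*\le N$ be the first power of two with $\bar q_{n^*}\le1/6$. By (6),
$$\sum_{n<n^*}\frac{r_n}{2q_n}=\sum_{n<n^*}\Big(1-\frac{\bar q_{2n}}{\bar q_n}\Big)\ge1-\frac{\bar q_{n^*}}{\bar q_1}\ge\frac12 .$$
For $n<n^*$ we have $n^2/6<q_n\le N^2/6$. So some $j$ with $n\le j<N$ satisfies $j^2/6<q_n\le4j^2/6$. With $p_j:=1/(4j^2)$, this gives $1/24<p_jq_n\le1/6$, and therefore $p_jr_ne^{-2p_jq_n}\ge c\,r_n/q_n$. Taking the expectation over $\xi$,
$$\sum_{n\le j<N}\mathbb E\big[p_jr_ne^{-2p_jq_n}\big]\ge c .$$

**Paying for it.** Apply Lemma 4.4 to each of these at most $\log^2N$ terms. We have
$$p_jn^2\le1,\qquad\sum_{n\le j<N}\sqrt n=O(\sqrt N),\qquad\sum_{n\le j<N}np_j=O(1).$$
It follows that
$$c\le\sqrt{\frac{\alpha Ns}T}+\sqrt{\frac\alpha M}\log^2N+g(\delta)\big(\log^2N+\alpha\log(2T)\big).$$
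Here $\log^2N=O(\sqrt\alpha)$. If $M/\alpha^2$ is large enough and $c_0$ is small enough, the last two terms total at most $c/2$. Hence $s=\Omega(T/(\alpha N))=\Omega(T/\kappa^4)$. ∎

*Proof of Corollary 1.3.* The $\ell_1$ metric embeds isometrically into squared Hilbert distance, so it suffices to treat the second target. Let $\rho:=1/d$ and compose the output with the map $\Gamma$ for $L=1/(2\rho)$. Since $1-e^{-\alpha t}\le\alpha(1-e^{-t})$, the result is a feature protocol for the Laplacian kernel on the grid scaled by $\rho$, with distortion $\sqrt\alpha$. Now apply Theorem 1.1. ∎

## 5 Beyond Laplacian Kernels: Optimality of Clipped RFF

We prove Theorem 1.4(b). Let $R:=R_{120\varepsilon}$ and $T:=\lfloor1/\psi(1)\rfloor$. Note that $\alpha\le1+3\varepsilon$ and $\delta\le\varepsilon^2$.

**Choosing the scale.** Let $N$ be the least power of two with $N^2R\psi(1)\ge4$. Since $R\psi(1)\le2$, we have $N\geq2$. Minimality then gives $N^2R\psi(1)<16$, so $T/N^2\ge R/32$. We may assume $R\ge32/\varepsilon$, as otherwise the claim follows from $s\ge1$. Thus $T\ge N^2/\varepsilon$.

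The ratio $(1-\cos N\rho\omega)/\psi(1)$ is always at most $N^2Y$. When $Y\ge R$, it is at most $2/\psi(1)\le N^2Y/2$. By the minimality of $R$, we have $\mathbb E[Y\mathbf 1_{Y\ge R}]\ge120\varepsilon$. Therefore
$$\bar\psi(N)\le(1-60\varepsilon)N^2.$$

**The speed drops.** Lemma 4.1 now gives
$$\big|\mathbb E[1-e^{-\varepsilon\bar q_1}]-\varepsilon\big|\le4\varepsilon^2,\qquad\mathbb E[1-e^{-2\varepsilon\bar q_1}]\ge2\varepsilon-11\varepsilon^2,\qquad\mathbb E[1-e^{-\varepsilon\bar q_N}]\le\varepsilon-56\varepsilon^2.$$
Since $(1-e^{-t})^2=2(1-e^{-t})-(1-e^{-2t})$, the first two bounds give $\mathbb E(1-e^{-\varepsilon\bar q_1})^2\le19\varepsilon^2$. Hence $\Pr[\varepsilon\bar q_1>1]\le48\varepsilon^2$. Combining this with the first and third bounds,
$$\mathbb E\big[(e^{-\varepsilon\bar q_N}-e^{-\varepsilon\bar q_1})\mathbf 1_{\varepsilon\bar q_1\le1}\big]\ge52\varepsilon^2-48\varepsilon^2=4\varepsilon^2.$$

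**Paying for it.** For powers of two $n<N$, put $p_n:=\varepsilon/n^2$. If $\varepsilon\bar q_1\le1$, then (6) gives $p_nq_n\le1$ and
$$e^{-\varepsilon\bar q_N}-e^{-\varepsilon\bar q_1}\le\varepsilon(\bar q_1-\bar q_N)=\frac12\sum_{n<N}p_nr_n\le\frac{e^2}2\sum_{n<N}p_nr_ne^{-2p_nq_n}.$$
Take expectations and apply Lemma 4.4 with $\bar\psi(n)\le n^2$. This yields
$$c\varepsilon^2\le N\sqrt{s/T}+\sqrt{N/M}+g(\delta)\log^2(2T).$$
We have $N\le\psi(1)^{-1/2}$ and $g(\delta)=O(\delta^{2/3})$, so the hypotheses make the last two terms total at most $c\varepsilon^2/2$. Hence $s=\Omega(\varepsilon^4T/N^2)=\Omega(\varepsilon^4R)$. ∎

**Remark 5.1 (The size of $R_\eta$).** Fix $0<\eta<1$ and let $\rho\to0$. If $\mathbb E\omega^2<\infty$, then $Y\to\omega^2/\mathbb E\omega^2$ in $L^1$, so $R_\eta$ stays bounded. Otherwise $Y\to0$ almost surely, so $R_\eta\to\infty$. Thus $R_\eta$ stays bounded exactly when $k$ is twice differentiable.

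For $k(x)=e^{-|x|^\beta}$ with $0<\beta<2$, we have $\bar\psi(2)\le 2^\beta$ and
$$\frac{4-\bar\psi(2)}{2\psi(1)}=\mathbb EY^2\le R_\eta+\frac{2\eta}{\psi(1)}.$$
Together with $R_\eta\le2/\psi(1)$, this gives $R_\eta=\Theta_\beta(\rho^{-\beta})$ for all $\eta\le(4-2^\beta)/8$.

## References

- I. Aharoni, B. Maurey, B. Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel J. Math.*, 1985.
- A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. *STOC*, 2015.
- A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
- M. Charikar, A. Sahai. Dimension reduction in the $\ell_1$ norm. *FOCS*, 2002.
- D. Chen, J. M. Phillips. Relative error embeddings of the Gaussian kernel distance. *ALT*, 2017. Corrected version: arXiv:1602.05350.
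- K. Cheng, S. H.-C. Jiang, L. Wei, Z. Wei. On the relative error of random Fourier features for preserving kernel distance. *ICLR*, 2023.
- S. Dutta, K. Dutta. Low-dimensional embeddings for Gaussian kernels on manifolds. arXiv:2609.15179, 2026.
- U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. *FOCS*, 2023.
- U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
- P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.
- Y. Li, D. P. Woodruff, T. Yasuda. Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing. *COLT*, 2021. arXiv:2104.12946.
- *Low-dimensional embeddings for Gaussian scale-mixture kernels on manifolds.* arXiv:2612.50511.
- S. Mahabadi, S. Silwal, T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.
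- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.
- R. Wang, D. P. Woodruff. Tight bounds for $\ell_p$ oblivious subspace embeddings. *SODA*, 2019.

# Appendices

## A Proof of Lemma 4.1

Let $z_1,\dots,z_T$ be independent, each equal to $n$ times a sum of $\mathrm{Poisson}(\lambda)$ many independent uniform signs. Then $\mathbb E_z\cos\langle\xi,z\rangle=e^{-\lambda q_n}$. By (5), $\mathbb E[1-e^{-\lambda q_n}]$ is the expectation of the middle term of (4).

By (1), $\mathbb E\bar\psi(z_i)\le\bar\psi(n)\,\mathbb E(z_i/n)^2=\lambda\bar\psi(n)$. This gives the first inequality.

For $n=1$, the probability that $|z_i|=1$ lies between $\lambda e^{-\lambda}$ and $\lambda$. So $\mathbb EV\ge\lambda-\lambda^2$ and $\mathbb EV^2\le\lambda^2+\lambda/T$, which gives the second inequality. ∎

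## B Proof of Lemma 4.2

We reveal the coordinates of $u$ and of $v$ in opposite orders. Put
$$\bar u_i:=\mathbb E[u_i\mid\Pi,u_{<i}],\quad\bar v_i:=\mathbb E[v_i\mid\Pi,v_{>i}],\quad\tilde u_i:=u_i-\bar u_i,\quad\tilde v_i:=v_i-\bar v_i,$$
and let $Z':=\sum_ih_i\tilde u_i\tilde v_i$. Each transcript corresponds to a rectangle, so $u$ and $v$ are independent given $\Pi$. Hence $\mathbb E[Z'\mid\Pi,v]=0$, and
$$\mathbb E\|\mathbb E[Z\mid\Pi,v]\|^2\le\mathbb E\|Z-Z'\|^2.$$

We have $\mathbb E[u_j\tilde u_i\mid\Pi]=0$ for $j<i$, and $\mathbb E[v_j\tilde v_i\mid\Pi]=0$ for $j>i$. Also $\mathbb E[\tilde u_i\tilde u_j\mid\Pi]=0$ for $i\ne j$. By conditional independence, all off-diagonal terms in $\mathbb E\langle Z,Z'\rangle$ and $\mathbb E\|Z'\|^2$ vanish. The diagonal terms give
$$\mathbb E\langle Z,Z'\rangle=\mathbb E\|Z'\|^2=\sum_i\|h_i\|^2\,\mathbb E[(1-\bar u_i^2)(1-\bar v_i^2)].$$
Since $\mathbb E\|Z\|^2=\sum_i\|h_i\|^2$, it follows that
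$$\mathbb E\|Z-Z'\|^2\le\sum_i\mathbb E[\bar u_i^2+\bar v_i^2]\le2I(u;\Pi)+2I(v;\Pi).$$
The last step uses Pinsker's inequality and the chain rule, with mutual information measured in nats. As $u$ and $v$ are independent, $I(u;\Pi)+I(v;\Pi)\le I(u,v;\Pi)\le s\ln2$. ∎

## C Proof of Lemma 4.3

Split $[t]$ recursively into nearly equal halves. This gives a binary tree of subsets, of depth $\lceil\log t\rceil$, whose leaves are singletons. Let $w'$ be an independent copy of $w$, and let $w^J$ be $w$ with the positions in $J$ taken from $w'$.

**Truncated increments.** For each node $J$, put $A_J:=\Psi(w)-\Psi(w^J)$. If $J$ has a parent $P$, also put $B_J:=\Psi(w^J)-\Psi(w^P)$. Then $A_P=A_J+B_J$, and $B_J$ does not depend on $(w_i)_{i\in J}$.

Let $\bar A_J$ equal $A_J$ if $\|A_J\|\le\ell\sqrt{|J|}$, and zero otherwise. Define $\bar B_J$ in the same way with the threshold $\ell\sqrt{|P|}$. Put
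$$G_J:=\bar A_P-\bar A_J-\bar B_J\quad(J\neq[t]),\qquad G_{[t]}:=A_{[t]}-\bar A_{[t]}.$$
Then $\|G_J\|\le3\ell\sqrt{|P|}$ and $\|G_{[t]}\|\le2$. Moreover, $G_J$ vanishes unless one of its terms was truncated. So by hypothesis, $\beta_J:=\Pr_{w,w'}[G_J\ne0]$ has expectation at most $3\delta$ over $\Psi$.

**Stopping time.** We use a Calderón–Zygmund decomposition. Fix $\Psi$. Call a node $J$ *heavy* if $\sum_{i\in J}\|f_i\|^2>4\ell^2|J|$, and *light* otherwise. Let $S$ be the union of the heavy nodes. It contains every $i$ with $\|f_i\|>2\ell$, so it suffices to bound $\mu:=\sum_{i\in S}\|f_i\|^2$. By Bessel's inequality, $\mu\le1$. Put
$$Z_J:=\sum_{i\in J\cap S}f_iu_iv_i,\qquad\Lambda_J:=\mathbb E_{w,w'}\langle\bar A_J,Z_J\rangle .$$
We need three estimates.

1. At the root, $\mu=\mathbb E\langle A_{[t]},Z_{[t]}\rangle$. So (2) gives $\mu\le\Lambda_{[t]}+6g(\beta_{[t]})$.

2. Let $J$ be a child of a light node $P$. The variable $Z_J$ has mean zero and is independent of $\bar B_J$. Also $\|Z_J\|_{L^2}\le2\ell\sqrt{|P|}$. Summing over the two children and using (2),
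$$\Lambda_P-\sum_J\Lambda_J=\sum_J\mathbb E\langle G_J,Z_J\rangle\le18\ell^2|P|\sum_Jg(\beta_J).$$

3. If $J$ is heavy, then $J\subseteq S$, and $\Lambda_J\le\ell\sqrt{|J|}\,\|Z_J\|_{L^2}\le\frac12\sum_{i\in J}\|f_i\|^2$.

Descend from the root using the second estimate, and stop on reaching a heavy node or a leaf. The heavy nodes at which we stop partition $S$. A light leaf at which we stop lies outside $S$, so its $\Lambda$ is zero. Therefore
$$\mu\le\frac\mu2+6g(\beta_{[t]})+18\ell^2\sum_P\ \sum_{J\text{ child of }P}|P|\,g(\beta_J).$$
Now take the expectation over $\Psi$. Since $g$ is concave and increasing, $\mathbb Eg(\beta_J)\le3g(\delta)$. The sizes of the internal nodes sum to at most $t\lceil\log t\rceil$, and the lemma follows. ∎

## D Remarks and Comparison to Li, Woodruff and Yasuda (2021)

Consider a random $r\times d$ matrix $S$ with $\Pr[\|z\|_1\le\|Sz\|_1\le2\|z\|_1]\ge1-\delta$ for every $z$, where $\delta$ is small and $d$ is large. Li et al. achieve $r=2^{\tilde O(1/\delta)}$. They note that the work of Wang and Woodruff (2019) implies $r\ge2^{\Omega(1/\sqrt\delta)}$. Even in this special case, Corollary 1.3 gives the stronger bound
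$$r\ge2^{\Omega\left(1/\left(\delta\sqrt{\ln(e/\delta)}\right)\right)}.$$

To see this, restrict $S$ to $d_0:=\lfloor2^{c/g(\delta)}\rfloor$ coordinates, and let $M$ be a large constant. If $\|Sa\|_1\le2Md_0$, Alice sends $Sa$ with each entry rounded to within $1/(8r)$. Otherwise she sends zero. Bob adds $Sb$.

Distinct integer points are at distance at least $1$, so after rescaling this protocol has distortion $3$ and failure probability $3\delta$. Its cost is $O(r\log(2rd_0))$. By Corollary 1.3 this cost is $\Omega(d_0)$, which gives the bound.
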